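\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}

\title{Stochastic LQ and Renormalized Riccati Equation of the Critical Two-Dimensional Anderson Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

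\begin{document}
\maketitle

\begin{abstract}
The linear quadratic control problem is solved for the Anderson model on $\R^2$ driven by space-time white noise, with the control in the drift and with bounded deterministic coefficients. This is the endpoint excluded from the theory of Hu and Tang. The noise is mollified at scale $\e$, and both its strength and the pointwise part of the cost are renormalized in the critical window. The Riccati operators converge in norm to the unique solution of a renormalized Riccati equation. This solution gives the optimal feedback for the critical stochastic heat flow, and the same feedback is asymptotically optimal for the mollified systems. In contrast, for a non-degenerate problem and a non-zero initial state, every noise-adapted control chosen independently of $\e$ is strictly suboptimal in the limit, and does no better than the best deterministic control. If the noise is observed with an error, the transition between the two values takes place at relative error $|\log\e|^{-1/2}$, and the value is identified throughout the transition. For time-invariant coefficients and a uniformly positive running weight, stabilizability is equivalent to the solvability of an algebraic Riccati equation, which is solved in closed form in a translation-invariant example.

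\medskip
\noindent\textit{Short title}: LQ control of the stochastic heat flow.
\end{abstract}

\section{Introduction}

We study the controlled Anderson model in the plane,
\begin{equation}\label{state}
dX_t=\big(\tfrac12\Delta X_t+B_tu_t\big)\,dt+\sqrt\beta\,X_t\,dW^\e_t,\qquad X_0=x\in H:=L^2(\R^2),
\end{equation}
where $W^\e$ is a cylindrical Wiener process $W$ mollified in space at scale $\e$. Its cost is
\begin{equation}\label{cost}
\begin{split}
J^\e(x,u)={}&\E\int_0^T\big(\beta\la q_tX_t,X_t\ra+\la Q_tX_t,X_t\ra+\la R_tu_t,u_t\ra\big)\,dt\\
&+\E\big(\beta\la gX_T,X_T\ra+\la GX_T,X_T\ra\big).
\end{split}
\end{equation}
Here $q,g$ are bounded non-negative functions, and $Q,G$ are non-negative forms which are bounded on a Sobolev space of negative order. We want to let $\e\to0$ and to find the optimal feedback for the white noise itself. The assumptions are listed in Section~2.

The Riccati approach to linear quadratic (LQ) control with multiplicative noise goes back to Wonham~\cite{Wonham}. For Hilbert spaces see Ichikawa~\cite{Ichikawa}, Guatteri and Tessitore~\cite{GuT} and L\"u~\cite{Lu}. Space-time white noise was treated by Fuhrman, Hu and Tessitore~\cite{FHT} for the maximum principle, and by Hu and Tang~\cite{HT} for the LQ problem. The latter paper is our starting point. Its noise coefficients $C_j$ have to satisfy
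\begin{equation}\label{subcritical}
\sum_j|e^{tA}C_jx|^2\le c\,t^{-2\alpha}|x|^2\quad\text{for some }\alpha<\tfrac12 ,
\end{equation}
which covers the Anderson model in dimension one. For white noise of unit strength in dimension two, the left side equals $(4\pi t)^{-1}|x|^2$. So $\alpha=\frac12$, and the stochastic convolution is no longer defined in $H$.

For the uncontrolled equation, Bertini and Cancrini~\cite{BC} found a critical window $\beta\approx2\pi/|\log\e|$, with a fine parameter $\theta\in\R$, in which the covariance has a non-trivial limit. Gu, Quastel and Tsai~\cite{GQT} obtained all the moments. The limiting process, the \emph{critical stochastic heat flow}, was constructed by Caravenna, Sun and Zygouras~\cite{CSZ}, and Tsai~\cite{Tsai} proved that the mollified equation converges to it. Its marginals are singular measures~\cite{CSZ2}. It has martingale descriptions~\cite{Chen,Nak}, but it is a black noise, and it becomes independent of $W$ in the limit \cite{GT,CD}. We know of no earlier control theory for this flow.

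In the critical window we prove three results.

First, the Riccati operators of \eqref{state}--\eqref{cost} converge in norm to the unique solution $P$ of a renormalized Riccati equation, which does not depend on the mollifier (Theorem~\ref{ThRic}). The feedback $u=-R^{-1}B^*PX$ is optimal for the stochastic heat flow and asymptotically optimal for \eqref{state}. The optimal states and controls converge in finite-dimensional distributions (Theorems~\ref{ThFeed} and~\ref{ThConv}).

Second, feedback and open-loop controls cease to be equivalent. For a fixed uniformly convex LQ problem the two classes give the same value (see \cite{SLY,Lu}). Here, if $x\ne0$ and the problem is non-degenerate (it suffices that $B\ne0$ and $g\ne0$), then
\begin{equation}\label{gap}
\inf_u\ \lim_{\e\to0}J^\e(x,u)\ >\ \lim_{\e\to0}\ \inf_uJ^\e(x,u),
\end{equation}
where $u$ ranges over all square-integrable controls adapted to $W$. The left side is attained by a deterministic control. The right side is attained by one fixed feedback law. If the controller observes $W+\eta\widetilde W$, with $\widetilde W$ an independent copy of $W$, and $2\eta^2|\log\e|\to\kappa\in[0,\infty]$, then the limiting value increases strictly and continuously in $\kappa$ from the right side of \eqref{gap} to the left side (Theorems~\ref{ThObs} and~\ref{ThGap}).

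Third, for time-invariant coefficients with $\inf q>0$, the flow is stabilizable exactly when a renormalized algebraic Riccati equation has a non-negative solution. The resulting feedback stabilizes \eqref{state} uniformly for small $\e$ (Theorem~\ref{ThAlg}).

There are three difficulties. The sum $\sum_jC_j^*PC_j$ in the Riccati equation is now an indeterminate product, since $\beta\to0$ while the kernel of $P$ diverges on the diagonal. It cannot be treated as a perturbation, so we sum it exactly. The operator convergence in \cite{GQT} concerns Hilbert--Schmidt forms, whereas control needs all bounded forms on a negative Sobolev space, as well as the pointwise cost. Both are provided by Proposition~\ref{PropLyap}. Next, there is no driving Wiener process in the limit, so the energy equality cannot be obtained by truncating the noise and applying It\^o's formula as in \cite{HT}. We derive it from the independence of increments alone (Lemma~\ref{LemDual}). Finally, the strict inequality \eqref{gap} needs a lower bound on the estimation error which is uniform over bounded controls. It comes from a short-time expansion.

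The asymptotics of the Green function in Lemma~\ref{LemNu} belong to the classical theory of point interactions~\cite{AGHH,BC}. Our linear flows are a version of Skorokhod's strong stochastic semigroups~\cite{Sko}. The fact that resampling a fraction of order $1/|\log\e|$ of the noise shifts $\theta$ is due to Gu and Tsai~\cite{GT}; see also Caravenna and Donadini~\cite{CD} and Clark and Tsai~\cite{CT}. As in the Anderson example of \cite{HT}, our control acts on the drift only. We do not treat control-dependent noise.

Section~2 formulates the two control problems. Sections~3 and~4 deal with the Lyapunov and Riccati equations, and Section~5 with the optimal feedback. Section~6 compares feedback, partially informed and open-loop controls. Section~7 concerns the infinite horizon, and Section~8 solves an example.

\section{Formulation of the control problems}

Let $U$ be a separable Hilbert space. The norms of $H$ and $U$ are written $|\cdot|$. Fix $\sigma\in(0,\frac12)$ and put $V=H^{-\sigma}(\R^2)$, so that $V'=H^\sigma(\R^2)\subset H\subset V$. The norm of $V$ and all operator norms are written $\|\cdot\|$. Let $\cS$ be the space of bounded symmetric operators $L:V\to V'$, identified with the forms $L[x]=\la Lx,x\ra$, and let $\cS^+$ be its non-negative cone. Measurability and integrals of operator-valued functions are meant in the weak sense. Let $S_t=e^{t\Delta/2}$, with kernel $p_t$. The Fourier transform gives
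\begin{equation}\label{heat}
|S_tx|^2\le Ct^{-\sigma}\|x\|^2,\qquad\|p_t\|^2\le Ct^{\sigma-1},\qquad0<t\le T .
\end{equation}
Constants $C$ never depend on $\e$, which is always taken small enough.

We assume throughout that $B_t\in\cL(U,H)$, $R_t=R_t^*\in\cL(U)$ and $Q_t\in\cS^+$ are deterministic, bounded and measurable in $t$, that $R_t\ge c_0I$ for some $c_0>0$, that $G\in\cS^+$, and that $q_t(y)$, $g(y)$ are bounded, measurable and non-negative. We set $N_t=B_tR_t^{-1}B_t^*$. A control is admissible if it is progressively measurable and $\E\int_0^T|u_t|^2dt<\infty$.

Let $\varphi\in C_c^\infty(\R^2)$ be an even probability density, and let $\rho=\varphi*\varphi$. Put $\varphi_\e=\e^{-2}\varphi(\cdot/\e)$, $\rho_\e=\e^{-2}\rho(\cdot/\e)$ and $W^\e=\varphi_\e*W$. For $\e>0$ the noise coefficient in \eqref{state} is Hilbert--Schmidt, so there is a unique mild solution in $H$ \cite{DZ}. Let $Z^\e_{s,t}x$ be the uncontrolled solution started from $x$ at time $s$. With $\gamma$ the Euler constant, define
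\[
\theta(\e,\beta)=2|\log\e|+c_\varphi-\frac{4\pi}\beta,\qquad
c_\varphi=2\log2-2\gamma-2\iint\rho(z)\rho(z')\log|z-z'|\,dz\,dz' .
\]
We call $\beta=\beta_\e$ a \emph{scaling with parameter $\theta\in[-\infty,\infty]$} if $\theta(\e,\beta_\e)\to\theta$. For $\theta\in\R$ an example is
\begin{equation}\label{beta}
\beta_\e=\frac{2\pi}{|\log\e|}+\frac{\pi(\theta-c_\varphi)}{|\log\e|^2}.
\end{equation}
This choice is in force unless a general scaling is mentioned.

The limit is described by the measures
\[
\nu_\theta(dr)=4\pi j_\theta(r)\,dr,\qquad j_\theta(r)=\int_0^\infty\frac{r^{a-1}e^{\theta a}}{\Gamma(a)}\,da,\qquad\nu_{-\infty}=0 .
\]
Their Laplace transforms are $4\pi/(\log\lambda-\theta)$ for $\lambda>e^\theta$. For $f\in L^\infty(\R^2)$ and $L\in\cS$, put $\ell^L_c(y)=L[p_c(\cdot-y)]$ and
\begin{align}
\Lambda^\theta_t(f)[x]&=\int_0^t\big\la S_{r/2}f,(S_{t-r}x)^2\big\ra\,\nu_\theta(dr),\label{Lam}\\
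\Phi^\theta_t(L)[x]&=L[S_tx]+\int_0^t\Lambda^\theta_r(\ell^L_{t-r})[x]\,dr .\label{Phi}
\end{align}
The next statement is all that we use about the stochastic heat flow. It is contained in \cite[Definition~1.2 and Proposition~1.5]{Tsai}. The second moment is written out in \cite[(1.7) and (2.5)]{GT}.

\begin{theorem}[Tsai]\label{ThTsai}
For $\theta\in\R$ there are random measures $Z^\theta_{s,t}(dy,dy')$, $s\le t$, with the following properties. For $x,f\in C_c^\infty$ write $\la Z^\theta_{s,t}x,f\ra=\iint x(y)f(y')Z^\theta_{s,t}(dy,dy')$.

{\rm(i)} Under \eqref{beta}, any finitely many variables $\la Z^\e_{s,t}x,f\ra$ converge jointly in law to the corresponding $\la Z^\theta_{s,t}x,f\ra$.

{\rm(ii)} The restrictions of $Z^\theta$ to non-overlapping time intervals are independent.

{\rm(iii)} $\E\la Z^\theta_{s,t}x,f\ra=\la S_{t-s}x,f\ra$ and $\E\la Z^\theta_{s,t}x,f\ra^2=\Phi^\theta_{t-s}(f\otimes f)[x]$.
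\end{theorem}

In the \emph{limit problem}, $x\in V$, the control is adapted to the filtration generated by $Z^\theta$, and
\begin{gather}
X_t=Z^\theta_{0,t}x+\int_0^tZ^\theta_{s,t}B_su_s\,ds,\label{limstate}\\
J^\theta(x,u)=\int_0^T\big(\cE(q_t;X_t)+\E Q_t[X_t]+\E\la R_tu_t,u_t\ra\big)\,dt+\cE(g;X_T)+\E G[X_T].\label{limcost}
\end{gather}
The pointwise cost is the renormalized energy
\begin{equation}\label{energy}
\cE(f;X)=\lim_{\delta\to0}\frac{4\pi}{|\log\delta|}\,\E\big\la f,(S_\delta X)^2\big\ra .
\end{equation}
We show in Section~3 that these expressions are well defined for every admissible control. For the mollified system we put $\cE(f;X)=\beta\,\E\la fX,X\ra$, so that $J^\e$ has the form \eqref{limcost} too.

\section{Lyapunov equation: renormalization and convergence}

\subsection{Second moments}

In this subsection $\beta$ is any scaling with parameter $\theta\in[-\infty,\infty)$. In particular $\beta|\log\e|\le C$. Let $k_r(z)$ solve $\partial_rk=\Delta k+\beta\rho_\e k$ with $k_0=\delta_0$. Define
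\[
\mu_\e(dr,dz)=\beta\,\delta_0(dr)\delta_0(dz)+\beta^2\rho_\e(z)k_r(z)\,dr\,dz,\qquad\nu_\e(dr)=\mu_\e(dr,\R^2).
\]

\begin{lemma}\label{LemNu}
We have $\nu_\e[0,t]\to\nu_\theta[0,t]$ for all $t\ge0$. On $(0,T]$ the densities of $\nu_\e$ and $\nu_\theta$ are at most $C/r$.
\end{lemma}

\begin{proof}
Fix $\lambda>e^\theta$, and let $w(z)$ be the kernel of $(\lambda-\Delta)^{-1}$ evaluated at $\e z$. The expansion of the Bessel function $K_0$ gives, uniformly for bounded $z$,
\[
4\pi w(z)=2|\log\e|-\log\lambda+2\log2-2\gamma-2\log|z|+o(1).
\]
On continuous functions on $\operatorname{supp}\rho$, consider the positive operator
\[
\cT f(z)=\beta\int w(z-z')f(z')\rho(z')\,dz' .
\]
Put $a=\la w*\rho,\rho\ra$ and $h=w*\rho-a$. Then $h=O(1)$ on $\operatorname{supp}\rho$ and $\int h\rho=0$, so $\cT h=O(\beta)$. The function $f=1+\beta h$ therefore satisfies, uniformly on $\operatorname{supp}\rho$,
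\[
f-\cT f=1-\beta a+O(\beta^2)=\frac\beta{4\pi}\big(\log\lambda-\theta(\e,\beta)+o(1)\big).
\]
For small $\e$ both $f$ and $f-\cT f$ are strictly positive. Hence $\cT^nf\to0$ and $f=\sum_{n\ge0}\cT^n(f-\cT f)$. Since $f\to1$ and $\cT$ is positive,
\begin{equation}\label{resolvent}
\beta\sum_{n\ge0}\cT^n1\longrightarrow\frac{4\pi}{\log\lambda-\theta}\quad\text{uniformly on }\operatorname{supp}\rho .
\end{equation}
Duhamel's series gives $\int_0^\infty e^{-\lambda r}k_r(\e z)\,dr=\sum_{n\ge0}\cT^nw(z)$. As $\cT$ is symmetric in $L^2(\rho\,dz)$, the Laplace transform of $\nu_\e$ is $\beta\sum_{n\ge0}\cT^n1(0)$. The first assertion follows from \eqref{resolvent} and the continuity theorem \cite[XIII.1]{Feller}.

By the Cauchy--Schwarz inequality, $\cT w\le C\beta|\log\e|^2\le C/\beta$. So \eqref{resolvent} also gives
\[
\beta^2\int_0^\infty e^{-\lambda r}\big(k_r(0)-p_{2r}(0)\big)\,dr=\beta^2\sum_{n\ge0}\cT^n(\cT w)(0)\le C .
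\]
Every term of Duhamel's series has a non-negative Fourier transform, because $\widehat\rho\ge0$. Thus $k_r\le k_r(0)$. Moreover $k_{(r+r')/2}(0)=\la k_{r/2},k_{r'/2}\ra\le(k_r(0)k_{r'}(0))^{1/2}$, so $r\mapsto k_r(0)$ is convex. The density of $\nu_\e$ is therefore at most
\[
\beta^2k_r(0)\le\frac{\beta^2}r\int_{r/2}^{3r/2}k_s(0)\,ds\le\frac Cr .
\]
This bound passes to the limit $\nu_\theta$.
\end{proof}

For $x\in H$ define
\[
\Lambda^\e_t(f)[x]=\beta\,\E\la fZ^\e_{0,t}x,Z^\e_{0,t}x\ra,\qquad\Phi^\e_t(L)[x]=\E L[Z^\e_{0,t}x].
\]
We omit the superscript in statements which hold both for $\e$ and for $\theta$.

\begin{proposition}\label{PropLyap}
These forms extend to $V$, and for $0<t\le T$,
\begin{equation}\label{bounds}
\|\Lambda_t(f)\|\le Ct^{-\sigma}|f|_\infty,\qquad\|\Phi_t(L)\|\le C\|L\| .
\end{equation}
For each $t>0$ we have $\Lambda^\e_t\to\Lambda^\theta_t$ in $\cL(L^\infty,\cS)$ and $\Phi^\e_t\to\Phi^\theta_t$ in $\cL(\cS)$, in operator norm.
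\end{proposition}

\begin{proof}
It suffices to consider $x\in C_c^\infty$. Let $\|x\|$, $|f|_\infty$ and $\|L\|$ be at most $1$. All estimates below are uniform in these data. Write $X_t=Z^\e_{0,t}x$.

\emph{Step 1.} With independent planar Brownian motions $b,b'$, the Feynman--Kac formula for the second moment \cite{BC} reads
\[
\E X_t(y)^2=\E\big[x(y+b_t)x(y+b'_t)e^{A_t}\big],\qquad A_t=\beta\int_0^t\rho_\e(b_r-b'_r)\,dr .
\]
Insert $e^{A_t}=1+\int_0^te^{A_r}dA_r$ and apply the Markov property at time $r$. The process $(b+b')/2$ is independent of $b-b'$ and has density $p_{r/2}$ at time $r$. We obtain the exact formula
\begin{equation}\label{Lameps}
\Lambda^\e_t(f)[x]=\int_{[0,t]\times\R^2}\big\la S_{r/2}f,\ S_{t-r}x(\cdot+\tfrac z2)\,S_{t-r}x(\cdot-\tfrac z2)\big\ra\,\mu_\e(dr,dz).
\end{equation}
By \eqref{heat} the integrand is bounded by $C(t-r)^{-\sigma}$. We use the bound on the mass of $\nu_\e$ for $r\le t/2$ and the bound on its density for $r>t/2$. This gives the first estimate in \eqref{bounds}. The same argument applies to \eqref{Lam}.

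Fix $t$, and let $\delta<t/2$. The ranges $r\le\delta$ and $r\ge t-\delta$ contribute at most $C_t(\nu_\e[0,\delta]+\delta^{1-\sigma})$ to \eqref{Lameps}, and similarly for \eqref{Lam}. For $\delta\le r\le t-\delta$ the integrands are uniformly bounded and uniformly Lipschitz in $(r,z)$. On this range $\mu_\e$ converges weakly to $\nu_\theta\otimes\delta_0$, since it is carried by $|z|\le C\e$. Letting $\e\to0$ and then $\delta\to0$ proves that $\Lambda^\e_t\to\Lambda^\theta_t$ in norm.

\emph{Step 2.} We show that for fixed $r>0$,
\begin{equation}\label{increment}
\sup_{z\in\operatorname{supp}\rho_\e}\E|X_r(\cdot+z)-X_r|^2\le C_r .
\end{equation}
The expectation equals $2(\psi_r(0)-\psi_r(z))$, where $\psi_r(z)=\E\la X_r(\cdot+z),X_r\ra$. By the It\^o isometry,
\[
\psi_r(z)=\la S_rx(\cdot+z),S_rx\ra+\int_0^rp_{2(r-s)}*(\beta\rho_\e\psi_s)(z)\,ds .
\]
The gradient of the first term is bounded by $C_r$. Step~1 gives $\beta|\psi_s|\le\beta\psi_s(0)\le Cs^{-\sigma}$. Also
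\[
\e\,|\nabla p_{2c}|*\rho_\e\le C\min\big(\e^{-1}c^{-1/2},\ \e c^{-3/2}\big).
\]
This minimum is at most $1/c$, and its integral over $c>0$ is $4$. Splitting the time integral at $r/2$ gives $\e|\nabla\psi_r|_\infty\le C_r$, which implies \eqref{increment}.

\emph{Step 3.} Put $\ell_c(y,y')=\la Lp_c(\cdot-y),p_c(\cdot-y')\ra$. The It\^o isometry gives
\begin{equation}\label{Phieps}
\Phi^\e_t(L)[x]=L[S_tx]+\int_0^t\beta\iint\ell_{t-r}(y,y')\rho_\e(y-y')\,\E[X_r(y)X_r(y')]\,dy\,dy'\,dr .
\end{equation}
By \eqref{heat}, the $r$-integrands in \eqref{Phieps} and \eqref{Phi} are bounded by
\begin{equation}\label{betabound}
C(t-r)^{\sigma-1}\Lambda_r(1)[x]\le C(t-r)^{\sigma-1}r^{-\sigma}.
\end{equation}
The integral of the right side over $(0,t)$ is finite and independent of $t$. This proves the second estimate in \eqref{bounds}.

Now fix $r\in(0,t)$. The kernel $\ell_{t-r}$ is Lipschitz, so replacing $\ell_{t-r}(y,y')$ by $\ell^L_{t-r}(y)$ changes the $r$-integrand in \eqref{Phieps} by $O(\e)$. Replacing next $X_r(y')$ by $X_r(y)$ changes it by $O(\sqrt\beta)$, by \eqref{increment}, the bound $\beta\E|X_r|^2\le C_r$ and the Cauchy--Schwarz inequality. What remains is $\Lambda^\e_r(\ell^L_{t-r})[x]$. Step~1 and dominated convergence complete the proof.
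\end{proof}

\subsection{Forward flow}

\begin{definition}
A \emph{linear flow} for a filtration $(\cF_t)$ is a family of linear maps $Z_{s,t}:V\to L^2(\Omega,\cF_t;V)$, $0\le s\le t$, such that:

(a) the variables $Z_{s',t}x$ with $s'\ge s$ are jointly independent of $\cF_s$;

(b) $\E L[Z_{s,t}x]=\Phi_{t-s}(L)[x]$ for all $L\in\cS$, where $\Phi_t\in\cL(\cS)$ is locally bounded in $t$;

(c) $Z_{s,s}=I$, and $Z_{s,t}Z_{r,s}=Z_{r,t}$ for $r\le s\le t$;

(d) $(s,t)\mapsto Z_{s,t}x$ is continuous in $L^2(\Omega;V)$ for each $x$.
\end{definition}

The composition in (c) is defined as follows. For simple $\cF_s$-measurable $\zeta$, the meaning of $Z_{s,t}\zeta$ is clear, and (a) and (b) give
\begin{equation}\label{iso}
\E L[Z_{s,t}\zeta]=\E\,\Phi_{t-s}(L)[\zeta].
\end{equation}
Both $Z_{s,t}\zeta$ and \eqref{iso} then extend by continuity to $\zeta\in L^2(\Omega,\cF_s;V)$.

\begin{lemma}\label{LemFlow}
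The families $Z^\e$ (for any scaling with parameter in $[-\infty,\infty)$) and $Z^\theta$ extend to linear flows, with second moments $\Phi^\e$ and $\Phi^\theta$. Under \eqref{beta}, any finitely many products
\begin{equation}\label{product}
Z^\e_{s_k,t}F_kZ^\e_{s_{k-1},s_k}\cdots F_1Z^\e_{s_0,s_1}x,\qquad s_0\le\dots\le s_k\le t,
\end{equation}
with deterministic $F_i\in\cL(V)$ and $x\in V$, converge jointly in law in $V$ to the same products for $Z^\theta$.
\end{lemma}

\begin{proof}
For $Z^\e$, properties (a)--(d) hold for $x\in H$ and extend to $V$ by \eqref{bounds}.

Choose an orthonormal basis $(f_i)$ of $V'$ in $C_c^\infty$, and let $(e_i)$ be the dual basis of $V$. Let $E_n$ be the orthogonal projection onto the span of $e_1,\dots,e_n$, and put $L_0[x]=\|x\|^2$. For $x\in C_c^\infty$, Theorem~\ref{ThTsai}(iii) and monotone convergence in \eqref{Phi} give
\[
\sum_i\E\la Z^\theta_{s,t}x,f_i\ra^2=\Phi^\theta_{t-s}(L_0)[x]\le C\|x\|^2 .
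\]
So $\sum_i\la Z^\theta_{s,t}x,f_i\ra e_i$ converges in $L^2(\Omega;V)$. Its pairing with any $f\in C_c^\infty$ is $\la Z^\theta_{s,t}x,f\ra$, since both are $L^2(\Omega)$-continuous in $f$ for the norm of $V'$. We call this sum $Z^\theta_{s,t}x$ and extend it to $x\in V$ by continuity. Property (b) holds for $E_n^*LE_n$ by polarization, and then for $L$ by dominated convergence. Property (a) is Theorem~\ref{ThTsai}(ii).

In \eqref{product}, replace each factor $Z$ by $E_nZE_n$. The result is a polynomial in finitely many variables $\la Z^\e_{s,t}e_i,f_j\ra$. These converge jointly in law, by Theorem~\ref{ThTsai}(i), the bounds \eqref{bounds} and the density of $C_c^\infty$ in $V$. To estimate the error, insert the projections one at a time from left to right. Each insertion has mean square error at most $C\,\E\|(I-E_n)Y^\e\|^2$, where $Y^\e$ is the unmodified part of the product to its right. By \eqref{iso}, this expectation is obtained by applying finitely many maps $\Phi^\e$ in succession. By Proposition~\ref{PropLyap} it converges to $\E\|(I-E_n)Y^\theta\|^2$, which tends to $0$ as $n\to\infty$. This proves the convergence of the products. Applied to $Z^\e_{r,t}x-Z^\e_{s,t}Z^\e_{r,s}x=0$, it gives (c) for $Z^\theta$.

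Finally, all of the above holds with $\sigma/2$ in place of $\sigma$. Using the resulting bound on $\Lambda_r(1)$ in the left side of \eqref{betabound}, we get
\[
\E\|Z^\theta_{s,s+h}y-y\|^2=\|S_hy-y\|^2+\Phi^\theta_h(L_0)[y]-\|S_hy\|^2\le Ch^{\sigma/2}\|y\|^2_{H^{-\sigma/2}} .
\]
Also $\E\|Z^\theta_{s,t}x\|^2_{H^{-\sigma/2}}\le C|x|^2$. Together with (c), these estimates give (d) for $x\in H$, and hence for $x\in V$.
\end{proof}

For the flow of measures, the Chapman--Kolmogorov property is known from \cite{CM,Tsai}. We need the operator form above in order to apply the flow to random data in $V$.

Given a linear flow, $\zeta\in L^2(\Omega,\cF_{t_0};V)$ and an admissible $u$, define
\begin{equation}\label{flowstate}
X_t=Z_{t_0,t}\zeta+\int_{t_0}^tZ_{s,t}B_su_s\,ds,\qquad t_0\le t\le T .
\end{equation}
This is a Bochner integral in $L^2(\Omega;V)$. The integrand is measurable by (d), on approximating $Bu$ by simple adapted processes. The process $X$ is adapted and mean square continuous, and we take a progressively measurable version. It satisfies
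\begin{equation}\label{apriori}
\sup_t\E\|X_t\|^2\le C\Big(\E\|\zeta\|^2+\E\int_{t_0}^T|u_s|^2ds\Big).
\end{equation}
For $Z=Z^\e$ and $\zeta\in L^2(\Omega;H)$, it is the mild solution of \eqref{state}, by the stochastic Fubini theorem.

\subsection{Lyapunov equation}

\begin{lemma}\label{LemDual}
For every linear flow, $L\in\cS$ and $t>t_0$,
\begin{equation}\label{dual}
\E L[X_t]=\E\,\Phi_{t-t_0}(L)[\zeta]+2\,\E\int_{t_0}^t\la\Phi_{t-s}(L)X_s,B_su_s\ra\,ds .
\end{equation}
For $Z^\theta$, the limit $\cE(f;X_t)$ exists for every $f\in L^\infty$. For $Z^\theta$, and for $Z^\e$ with $\zeta\in L^2(\Omega;H)$,
\begin{equation}\label{dual2}
\cE(f;X_t)=\E\,\Lambda_{t-t_0}(f)[\zeta]+2\,\E\int_{t_0}^t\la\Lambda_{t-s}(f)X_s,B_su_s\ra\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Expand $L[X_t]$, and write the double time integral as twice the integral over $r<s$. By (c),
\[
Z_{t_0,t}\zeta+\int_{t_0}^sZ_{r,t}B_ru_r\,dr=Z_{s,t}X_s .
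\]
Hence
\[
\E L[X_t]=\E L[Z_{t_0,t}\zeta]+2\int_{t_0}^t\E\la LZ_{s,t}X_s,Z_{s,t}B_su_s\ra\,ds ,
\]
and \eqref{dual} follows from \eqref{iso} by polarization. The same computation in $H$ gives \eqref{dual2} for $Z^\e$.

For $Z^\theta$, apply \eqref{dual} to $L_\delta[x]=4\pi|\log\delta|^{-1}\la f,(S_\delta x)^2\ra$, with $0<\delta<\frac12$. Since $p_c^2=(4\pi c)^{-1}p_{c/2}$, formula \eqref{Phi} becomes
\[
\Phi^\theta_t(L_\delta)[x]=\frac{4\pi}{|\log\delta|}\la f,(S_{t+\delta}x)^2\ra+\int_0^t\Lambda^\theta_{t-c}(S_{(c+\delta)/2}f)[x]\,\frac{dc}{|\log\delta|(c+\delta)} .
\]
Splitting at $c=t/2$ gives $\|\Phi^\theta_t(L_\delta)\|\le Ct^{-\sigma}|f|_\infty$, uniformly in $\delta$. For fixed $c_1\in(0,t)$, the first term and the integral over $c>c_1$ tend to $0$ as $\delta\to0$, while the mass of $[0,c_1]$ tends to $1$. Moreover $\Lambda^\theta_{t-c}(S_{(c+\delta)/2}f)\to\Lambda^\theta_t(f)$ as $c,\delta\to0$, by the splitting into three ranges in Step~1 of Proposition~\ref{PropLyap}. So $\Phi^\theta_t(L_\delta)\to\Lambda^\theta_t(f)$, and dominated convergence in \eqref{dual} proves the remaining claims.
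\end{proof}

The mild solution of the Lyapunov equation, that is, the cost of the zero control, is
\begin{equation}\label{Pi}
\Pi_t=\Phi_{T-t}(G)+\Lambda_{T-t}(g)+\int_t^T\big(\Phi_{s-t}(Q_s)+\Lambda_{s-t}(q_s)\big)\,ds .
\end{equation}
Proposition~\ref{PropLyap} shows that, for $t<T$,
\begin{equation}\label{Piconv}
\Pi_t\in\cS^+,\qquad\|\Pi_t\|\le C(T-t)^{-\sigma},\qquad\|\Pi^\e_t-\Pi^\theta_t\|\to0 .
\end{equation}
By Lemma~\ref{LemDual} and Fubini's theorem, in both problems the cost on $[t,T]$ starting from $X_t=x$ equals
\begin{equation}\label{I}
I_t(x,u):=\Pi_t[x]+\E\int_t^T\big(2\la\Pi_sX_s,B_su_s\ra+\la R_su_s,u_s\ra\big)\,ds .
\end{equation}

\section{Riccati equation: existence, uniqueness and convergence}

Let $\cP$ be the space of measurable $P:[0,T)\to\cS$ with $\sup_t(T-t)^\sigma\|P_t\|<\infty$. We study
\begin{equation}\label{Ric}
P_t=\Pi_t-\int_t^T\Phi_{s-t}(P_sN_sP_s)\,ds,\qquad0\le t<T .
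\end{equation}
The integral converges because $2\sigma<1$. With $(\Pi,\Phi)=(\Pi^\e,\Phi^\e)$, this is the usual Riccati equation of \eqref{state}--\eqref{cost}, written by variation of constants around its linear part. With $(\Pi^\theta,\Phi^\theta)$ we call it the \emph{renormalized Riccati equation}. In Section~6, $\Pi$ and $\Phi$ will come from different flows, so we allow this from the start.

\begin{proposition}\label{PropRic}
Let $Z$ be a linear flow with second moments $\Phi$, let $\Pi\in\cP$, and define $I_t$ by \eqref{I} and \eqref{flowstate}.

{\rm(i)} Suppose that $P\in\cP$ satisfies \eqref{Ric} on $[t,T)$, and put $K_s=-R_s^{-1}B_s^*P_s$. Then
\begin{equation}\label{EE}
I_t(x,u)=P_t[x]+\E\int_t^T|R_s^{1/2}(u_s-K_sX_s)|^2ds .
\end{equation}
The feedback $u=KX$ defines a unique admissible control, and this is the only minimizer of $I_t(x,\cdot)$.

{\rm(ii)} Equation \eqref{Ric} has at most one solution in $\cP$. If $I_t(x,u)\ge0$ for all $t,x,u$, then it has one, and $0\le P_t\le\Pi_t$.
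\end{proposition}

\begin{proof}
(i) Apply \eqref{dual} at time $s$ with $L=P_sN_sP_s$, and integrate in $s$. By \eqref{Ric},
\[
\E\int_t^T\la N_sP_sX_s,P_sX_s\ra\,ds=(\Pi_t-P_t)[x]+2\,\E\int_t^T\la(\Pi_s-P_s)X_s,B_su_s\ra\,ds .
\]
Substituting this into \eqref{I} gives
\[
I_t(x,u)=P_t[x]+\E\int_t^T\big(\la N_sP_sX_s,P_sX_s\ra+2\la P_sX_s,B_su_s\ra+\la R_su_s,u_s\ra\big)\,ds,
\]
which is \eqref{EE}. The bound $\|K_s\|_{\cL(V,U)}\le C(T-s)^{-\sigma}$ is square integrable. So Picard iteration gives a unique adapted solution in $C([t,T];L^2(\Omega;V))$ of the closed-loop equation
\[
X_r=Z_{t,r}x+\int_t^rZ_{s,r}B_sK_sX_s\,ds,
\]
and $KX$ is admissible.

(ii) The difference of two solutions satisfies $\|P_t-P'_t\|\le C\int_t^T(T-s)^{-\sigma}\|P_s-P'_s\|\,ds$. It is therefore bounded, and it vanishes by Gronwall's inequality.

For small $\tau$, the right side of \eqref{Ric} is a contraction on a ball of $\cP$ restricted to $[T-\tau,T)$. On any interval $[t_0,T)$ on which the solution exists, (i) gives $0\le P_t[x]\le I_t(x,0)=\Pi_t[x]$. Hence $\|P_t\|\le\|\Pi_t\|$ there. For $t<t_0\le T-\tau$, write the equation as
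\[
P_t=\Big(\Pi_t-\int_{t_0}^T\Phi_{s-t}(P_sN_sP_s)\,ds\Big)-\int_t^{t_0}\Phi_{s-t}(P_sN_sP_s)\,ds .
\]
The bracket is bounded independently of $t_0$. So the contraction argument extends the solution by a step of fixed length, and finitely many steps reach $0$.
\end{proof}

\begin{lemma}\label{LemStab}
Let $P^n$ solve \eqref{Ric} with data $(\Pi^n,\Phi^n)$. Suppose that $(P^n)$ is bounded in $\cP$, that $\sup_{n,\,t\le T}\|\Phi^n_t\|<\infty$, and that $\Pi^n_t\to\Pi_t$ and $\Phi^n_t\to\Phi_t$ in norm for each $t<T$. Then $P^n_t$ converges in norm for each $t<T$. The limit is the unique solution in $\cP$ of \eqref{Ric} with data $(\Pi,\Phi)$.
\end{lemma}

\begin{proof}
Put $d(t)=\limsup_{n,m\to\infty}\|P^n_t-P^m_t\|$. Subtract the two equations and apply Fatou's lemma, with dominating function $C(T-s)^{-2\sigma}$. This gives $d(t)\le C\int_t^T(T-s)^{-\sigma}d(s)\,ds$, so $d=0$. The limit solves \eqref{Ric} by dominated convergence. Uniqueness follows as in Proposition~\ref{PropRic}.
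\end{proof}

\begin{theorem}\label{ThRic}
For each $\theta\in[-\infty,\infty)$, the renormalized Riccati equation has a unique solution $P\in\cP$, and $0\le P_t\le\Pi^\theta_t$. For every mollifier $\varphi$ and every scaling with parameter $\theta$, the Riccati operators $P^\e$ of \eqref{state}--\eqref{cost} are bounded in $\cP$, and
\[
\lim_{\e\to0}\|P^\e_t-P_t\|=0,\qquad0\le t<T .
\]
In particular $\min_uJ^\e(x,u)\to P_0[x]$, uniformly on bounded subsets of $H$.
\end{theorem}

\begin{proof}
For the mollified problem, $I_t(x,u)$ is a non-negative cost when $x\in H$. By continuity it is non-negative for $x\in V$. Proposition~\ref{PropRic} gives $P^\e$, with $0\le P^\e\le\Pi^\e$ and $P^\e_0[x]=\min_uJ^\e(x,u)$. Now apply Lemma~\ref{LemStab}, using Proposition~\ref{PropLyap} and \eqref{Piconv}.
\end{proof}

\begin{remark}
To compare with the Riccati equation of \cite{HT}, put
\[
M_t=S_{T-t}GS_{T-t}+\int_t^TS_{s-t}(Q_s-P_sN_sP_s)S_{s-t}\,ds ,
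\]
and let $m_t(y)$ be the diagonal of its kernel, which is finite by \eqref{heat}. By Fubini's theorem, the renormalized equation reads $P_t=M_t+\int_t^TS_{s-t}\,c_s\,S_{s-t}\,ds$, where $c_s$ is multiplication by the function
\[
c_s=4\pi j_\theta(T-s)S_{(T-s)/2}\,g+4\pi\int_s^Tj_\theta(r-s)\,S_{(r-s)/2}(q_r+m_r)\,dr .
\]
Thus $c_s$ takes the place of $\sum_jC_j^*P_sC_j$. The weights $q$ and $g$ enter only through $c$.
\end{remark}

\section{Optimal feedback control}

Let $\theta\in\R$, let $P$ be given by Theorem~\ref{ThRic}, and put $K_t=-R_t^{-1}B_t^*P_t$.

\begin{theorem}\label{ThFeed}
For every $x\in V$ and every admissible control of the limit problem,
\[
J^\theta(x,u)=P_0[x]+\E\int_0^T|R_t^{1/2}(u_t-K_tX_t)|^2dt .
\]
The closed-loop equation $\overline X_t=Z^\theta_{0,t}x+\int_0^tZ^\theta_{s,t}B_sK_s\overline X_s\,ds$ has a unique adapted mean square continuous solution, and $\overline u=K\overline X$ is the unique optimal control.
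\end{theorem}

\begin{proof}
By Lemma~\ref{LemFlow}, $Z^\theta$ is a linear flow, and $J^\theta=I_0$ by \eqref{I}. Apply Proposition~\ref{PropRic}(i).
\end{proof}

\begin{theorem}\label{ThConv}
Let $x\in H$.

{\rm(i)} Let $\widetilde X^\e$ solve \eqref{state} with the feedback $u=K\widetilde X^\e$. Then
\[
0\le J^\e(x,K\widetilde X^\e)-\min_uJ^\e(x,u)\le o(1)\|x\|^2 .
\]

{\rm(ii)} The finite-dimensional distributions of the optimal pair $(\overline X^\e_t,\overline u^\e_t)_{t<T}$ of \eqref{state}--\eqref{cost} converge in $V\times U$ to those of $(\overline X_t,\overline u_t)_{t<T}$.
\end{theorem}

\begin{proof}
Let $K^\e=-R^{-1}B^*P^\e$. Theorem~\ref{ThRic} gives $\int_0^T\|K^\e_t-K_t\|^2dt\to0$, and Gronwall's inequality gives $\sup_t\E\|\widetilde X^\e_t\|^2\le C\|x\|^2$. So (i) follows from \eqref{EE} for the mollified problem.

Gronwall's inequality also gives $\sup_t\E\|\overline X^\e_t-\widetilde X^\e_t\|^2\to0$. Since $K^\e_t\to K_t$, it is enough for (ii) to treat $\widetilde X^\e$. With $F_s=B_sK_s$, its Picard series is
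\[
\widetilde X^\e_t=\sum_{k\ge0}\int_{0<s_1<\dots<s_k<t}Z^\e_{s_k,t}F_{s_k}\cdots F_{s_1}Z^\e_{0,s_1}x\ ds_1\cdots ds_k ,
\]
and $\overline X_t$ has the same expansion with $Z^\theta$. The $k$th integrand has norm at most $C^{k+1}\|x\|\prod_i(T-s_i)^{-\sigma}$ in $L^2(\Omega;V)$. So the series can be truncated with an error which is small uniformly in $\e$. Replace each remaining integral by its Monte Carlo approximation with $n$ independent uniform points of the simplex, chosen independently of the flows. Since $2\sigma<1$, the mean square error is $O(1/n)$, again uniformly in $\e$. For each value of the sample points, the approximations at finitely many times $t$ converge jointly in law by Lemma~\ref{LemFlow}. Testing against bounded Lipschitz functions and averaging over the sample points proves (ii).
\end{proof}

Outside the critical window the problem degenerates. For parameter $-\infty$, Theorem~\ref{ThRic} gives the Riccati equation of the deterministic heat equation with $q=g=0$. For parameter $+\infty$ we have the following.

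\begin{proposition}
Let $\inf q>0$ and $0\ne x\in H$. For a scaling with parameter $+\infty$, we have $\min_uJ^\e(x,u)\to\infty$.
\end{proposition}

\begin{proof}
For $\beta'<\beta$, write $\sqrt\beta\,W=\sqrt{\beta'}\,W'+\sqrt{\beta-\beta'}\,W''$ with independent cylindrical processes $W',W''$, on an enlarged probability space. Conditioning a state and its control on $W'$ gives a state and control for $\beta'$. By Jensen's inequality the cost does not increase. So the value is non-decreasing in $\beta$, and it suffices to show that the value of the limit problem is unbounded as $\theta\to\infty$.

By \eqref{Lam}, $\nu_\theta[0,t]\,|S_ty|^2\le\Lambda^\theta_t(1)[y]\le\nu_\theta[0,t]\,|y|^2$. Minkowski's inequality in \eqref{limstate}, followed by $\delta\to0$ in \eqref{energy}, gives
\[
\cE(1;X_t)^{1/2}\ge\nu_\theta[0,t]^{1/2}\Big(|S_tx|-\int_0^t(\E|B_su_s|^2)^{1/2}ds\Big).
\]
If the values were bounded, the optimal controls would be bounded in $L^2$. The bracket would then exceed $|x|/2$ on a time interval independent of $\theta$. This is impossible, because $\nu_\theta[0,t]\to\infty$ for every $t>0$.
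\end{proof}

\section{Feedback versus open-loop control}

Suppose that the controller of \eqref{state} observes only $Y=W+\eta\widetilde W$, where $\eta\ge0$ and $\widetilde W$ is an independent cylindrical Wiener process. Let $v^{\e,\eta}(x)$ be the infimum of $J^\e(x,\cdot)$ over admissible controls adapted to the filtration $(\cG_t)$ of $Y$.

We call the problem \emph{non-degenerate} if $B_t^*\Pi^\theta_t\ne0$ for a set of times of positive measure. If this fails, then by \eqref{I} the zero control is optimal in the limit problem for all initial times and states. The problem is non-degenerate whenever neither $B$ nor $g$ vanishes almost everywhere, since then $\Pi^\theta_t[y]\ge\Lambda^\theta_{T-t}(g)[y]>0$ for $y\ne0$.

\begin{theorem}\label{ThObs}
Let $\theta\in\R$, $\kappa\in[0,\infty]$ and $x\in H$.

{\rm(i)} The equation
\begin{equation}\label{Rickappa}
P^{(\kappa)}_t=\Pi^\theta_t-\int_t^T\Phi^{\theta-\kappa}_{s-t}\big(P^{(\kappa)}_sN_sP^{(\kappa)}_s\big)\,ds
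\end{equation}
has a unique solution in $\cP$. If $2\eta_\e^2|\log\e|\to\kappa$, then $v^{\e,\eta_\e}(x)\to v_\kappa(x):=P^{(\kappa)}_0[x]$.

{\rm(ii)} The function $\kappa\mapsto v_\kappa(x)$ is continuous on $[0,\infty]$. If the problem is non-degenerate and $x\ne0$, it is strictly increasing.
\end{theorem}

\begin{proof}
(i) The processes $W'=Y/\sqrt{1+\eta^2}$ and $W''=(\eta W-\widetilde W)/\sqrt{1+\eta^2}$ are independent cylindrical Wiener processes, and $W=(W'+\eta W'')/\sqrt{1+\eta^2}$. Let $u$ be $\cG$-adapted. Conditioning the mild form of \eqref{state} shows that $X'_t=\E[X_t|\cG_t]$ solves \eqref{state} with $W'$ in place of $W$ and $\beta'=\beta/(1+\eta^2)$ in place of $\beta$. Moreover
\[
\theta(\e,\beta')=\theta(\e,\beta)-4\pi\eta^2/\beta\longrightarrow\theta-\kappa .
\]
In \eqref{I} we may replace $X_s$ by $X'_s$, because $u_s$ is $\cG_s$-measurable. So the cost is the functional $I_t$ built from the original $\Pi^\e$ and the flow with strength $\beta'$, and it is non-negative. Proposition~\ref{PropRic} represents its minimum by a solution of \eqref{Ric} lying between $0$ and $\Pi^\e$. Lemma~\ref{LemStab} and Proposition~\ref{PropLyap} now give (i), together with $0\le P^{(\kappa)}\le\Pi^\theta$.

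(ii) The function $j_\vartheta(r)$ is continuous and strictly increasing in $\vartheta\in[-\infty,\theta]$. By dominated convergence, $\Phi^\vartheta_t$ is norm continuous in $\vartheta$. So the continuity of $v_\kappa(x)$ follows from Lemma~\ref{LemStab}.

Let $\kappa_1<\kappa_2$, with corresponding errors $\eta_1<\eta_2$. Realize the second observation $Y^2$ as the first one, $Y^1$, plus an independent noise. Let $\cG^2$ be generated by $Y^2$, and $\cG^1$ by $(Y^1,Y^2)$. Adding an independent noise to the filtration of $Y^1$ changes nothing in the proof of (i). For $i=1,2$, denote by $Z^i$, $\Phi^i$, $P^i$, $K^i$ the flow, second moments, Riccati operator and feedback in that proof. They all depend on $\e$.

Let $u$ be optimal for $\cG^2$, let $X$ be its state, and put $X^i_t=\E[X_t|\cG^i_t]$. Note that $\E\int_0^T|u_t|^2dt\le C$. The variable $u_t-K^1_tX^2_t$ is $\cG^2_t$-measurable, and $\E[X^1_t-X^2_t|\cG^2_t]=0$. So \eqref{EE} for $Z^1$ gives
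\begin{equation}\label{diff}
P^2_0[x]-P^1_0[x]=\E\int_0^T|R_t^{1/2}(u_t-K^1_tX^1_t)|^2dt\ \ge\ \int_0^T\E M^\e_t[X^1_t-X^2_t]\,dt ,
\end{equation}
where $M^\e_t=P^1_tN_tP^1_t$. These forms converge in norm to $M_t=P^{(\kappa_1)}_tN_tP^{(\kappa_1)}_t$. If $M_t=0$ for almost every $t$, then \eqref{Rickappa} gives $P^{(\kappa_1)}=\Pi^\theta$, and the problem is degenerate. By Fatou's lemma, it therefore suffices to prove
\begin{equation}\label{positive}
\liminf_{\e\to0}\E M^\e_t[X^1_t-X^2_t]>0\qquad\text{whenever $0<t<T$ and }M_t\ne0 .
\end{equation}

Fix such a $t$, and let $0<h<t/2$. The two processes have the same control, so
\[
\E[X^1_t-X^2_t\,|\,\cG^1_h]=S_{t-h}(X^1_h-X^2_h).
\]
By Jensen's inequality, the expectation in \eqref{positive} is at least $\E L^\e[X^1_h-X^2_h]$, where $L^\e=S_{t-h}M^\e_tS_{t-h}$. Now
\begin{equation}\label{X12}
X^1_h-X^2_h=(Z^1_{0,h}-Z^2_{0,h})x+\int_0^h(Z^1_{s,h}-Z^2_{s,h})B_su_s\,ds .
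\end{equation}
For deterministic $y$ we have $Z^2_{s,h}y=\E[Z^1_{s,h}y|\cG^2_h]$. Orthogonality, and independence from $\cG^1_s$, give
\[
\E L^\e\big[(Z^1_{s,h}-Z^2_{s,h})\zeta\big]=\E\,(\Phi^1_{h-s}-\Phi^2_{h-s})(L^\e)[\zeta]
\]
for square-integrable $\cG^1_s$-measurable $\zeta$. For $0<a\le h$, the forms $(\Phi^1_a-\Phi^2_a)(L^\e)$ are uniformly bounded and converge in norm to
\[
D_a[y]=\int_0^a\int_0^r\big\la S_{b/2}\,\ell^{M_t}_{t-h+a-r},\,(S_{r-b}y)^2\big\ra\,\bar\nu(db)\,dr,\qquad\bar\nu=\nu_{\theta-\kappa_1}-\nu_{\theta-\kappa_2}.
\]
The measure $\bar\nu$ has a positive density, so $\omega(h):=\int_0^h\bar\nu[0,r]\,dr>0$. The function $(c,y)\mapsto\ell^{M_t}_c(y)$ is bounded and uniformly continuous on $[t/2,t]\times\R^2$. Hence
\[
0\le D_a[y]\le C_t\,\omega(h)|y|^2,\qquad D_h[x]=\omega(h)\big(\la\ell^{M_t}_t,x^2\ra+o(1)\big)\quad\text{as }h\to0 .
\]
Minkowski's inequality in \eqref{X12} and the bound on $u$ now give
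\[
\liminf_{\e\to0}\big(\E L^\e[X^1_h-X^2_h]\big)^{1/2}\ge\omega(h)^{1/2}\Big(\big(\la\ell^{M_t}_t,x^2\ra+o(1)\big)^{1/2}-C_t\sqrt h\Big).
\]
The function $\ell^{M_t}_t(y)=M_t[p_t(\cdot-y)]$ is non-negative and real analytic. It is not identically zero, because $M_t\ne0$ is non-negative and the translates of $p_t$ span a dense subspace of $V$. So it is positive almost everywhere, and $\la\ell^{M_t}_t,x^2\ra>0$. Taking $h$ small proves \eqref{positive}.
\end{proof}

\begin{theorem}\label{ThGap}
Let $\theta\in\R$ and $x\in H$. For every admissible control $u$ which is adapted to $W$ and does not depend on $\e$, the limit of $J^\e(x,u)$ exists. Moreover
\[
\inf_u\lim_{\e\to0}J^\e(x,u)=v_\infty(x),\qquad\lim_{\e\to0}\inf_uJ^\e(x,u)=v_0(x),
\]
and the first infimum is attained by a deterministic control. If the problem is non-degenerate and $x\ne0$, the strict inequality \eqref{gap} holds.
\end{theorem}

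\begin{proof}
Let $X^\e$ be the state for $u$, and put $X^\circ_t=S_tx+\int_0^tS_{t-s}B_su_s\,ds$. The difference $X^\e_t-X^\circ_t$ is the stochastic convolution in the mild form of \eqref{state}. It is centered, and it is bounded in $L^2(\Omega;V)$ by \eqref{apriori}. Let $f\in C_c^\infty$, and let $h$ be a bounded simple adapted process with values in a finite-dimensional subspace of $C_c^\infty$. Then
\[
\E\Big[\la X^\e_t-X^\circ_t,f\ra\int_0^T\la h_r,dW_r\ra\Big]=\sqrt\beta\ \E\int_0^t\big\la X^\e_r,(S_{t-r}f)(\varphi_\e*h_r)\big\ra\,dr=O(\sqrt\beta),
\]
because the test functions on the right are bounded in $V'$. By the martingale representation theorem, these stochastic integrals and the constants span a dense set of square-integrable functionals of $W$ on $[0,T]$. So $X^\e_t\to X^\circ_t$ weakly in $L^2(\Omega;V)$. From \eqref{I} and \eqref{Piconv},
\[
J^\e(x,u)\longrightarrow\Pi^\theta_0[x]+\E\int_0^T\big(2\la\Pi^\theta_sX^\circ_s,B_su_s\ra+\la R_su_s,u_s\ra\big)\,ds .
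\]
The limit is the functional $I_0$ built from $\Pi^\theta$ and the deterministic flow $S_{t-s}$, whose second moments are $\Phi^{-\infty}$. By Proposition~\ref{PropRic}(i), its minimum is $P^{(\infty)}_0[x]$, and the minimizer solves a deterministic closed-loop equation. The remaining assertions follow from Theorems~\ref{ThRic} and~\ref{ThObs}.
\end{proof}

\section{Algebraic Riccati equation}

Let $\theta\in\R$, let $B,R,Q,q$ be time-invariant, and assume that $\inf q>0$. Denote by $J^\theta_\infty$ and $J^\e_\infty$ the running costs integrated over $[0,\infty)$. The algebraic Riccati equation for $P\in\cS^+$ is
\begin{equation}\label{ARE}
P=\Phi^\theta_t(P)+\int_0^t\big(\Lambda^\theta_s(q)+\Phi^\theta_s(Q-PNP)\big)\,ds\qquad\text{for all }t>0 .
\end{equation}

\begin{definition}
The limit system is \emph{feedback stabilizable} if, for some $K\in\cL(V,U)$, the feedback $u=KX$ gives $\E\int_0^\infty\|X_t\|^2dt<\infty$ for every $x\in V$.
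\end{definition}

The energy \eqref{energy} vanishes on $L^2(\Omega;H)$, so it does not dominate any norm of the state at a fixed time. The next lemma shows that it does so along trajectories.

\begin{lemma}\label{LemDet}
For the limit system, uniformly in $s\ge0$,
\begin{align}
\E\|X_{s+2}\|^2&\le C\int_s^{s+2}\big(\cE(1;X_r)+\E|u_r|^2\big)\,dr,\label{det1}\\
\int_s^{s+2}\cE(1;X_r)\,dr&\le C\Big(\E\|X_s\|^2+\E\int_s^{s+2}|u_r|^2dr\Big).\label{det2}
\end{align}
Inequality \eqref{det2} also holds for the mollified systems.
\end{lemma}

\begin{proof}
Inequality \eqref{det2} follows from \eqref{dual2}, \eqref{bounds} and \eqref{apriori}. For $1\le t\le2$, formulas \eqref{Lam} and \eqref{Phi} give
\[
\E\|Z^\theta_{0,2}x\|^2\le C\,\E\|Z^\theta_{0,t}x\|^2\le\frac{C\Lambda^\theta_t(1)[x]}{\nu_\theta[0,1]}+C\int_0^t(t-r)^{\sigma-1}\Lambda^\theta_r(1)[x]\,dr .
\]
Integrating over $t\in[1,2]$, we get $\E\|Z^\theta_{0,2}x\|^2\le C\int_0^2\Lambda^\theta_r(1)[x]\,dr$. This proves \eqref{det1} for the uncontrolled trajectory $Z^\theta_{s,r}X_s$. The difference $X_r-Z^\theta_{s,r}X_s$ starts from $0$ at time $s$. By \eqref{apriori} and \eqref{det2}, its mean square norm and its integrated energy are at most $C\,\E\int_s^{s+2}|u_r|^2dr$. Since $\cE(1;\cdot)^{1/2}$ is a seminorm, \eqref{det1} follows.
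\end{proof}

\begin{theorem}\label{ThAlg}
The following are equivalent:

{\rm(i)} the limit system is feedback stabilizable;

{\rm(ii)} for each $x\in V$, some control has $J^\theta_\infty(x,u)<\infty$;

{\rm(iii)} equation \eqref{ARE} has a solution $P\in\cS^+$.

\noindent In that case $P$ is unique in $\cS^+$, the feedback $K=-R^{-1}B^*P$ is optimal, and the value is $P[x]$. With this feedback,
\begin{equation}\label{exp}
\E\|X_t\|^2\le Ce^{-ct}\|x\|^2
\end{equation}
for the limit system and for \eqref{state} with all small $\e$, with the same constants $C,c>0$. For $x\in H$, both $\inf_uJ^\e_\infty(x,u)$ and the cost of the feedback $K$ in \eqref{state} converge to $P[x]$.
\end{theorem}

\begin{proof}
By \eqref{det2}, (i) implies (ii). Assume (ii), and let $P^{[T]}$ be the value form for horizon $T$ with zero terminal cost. It is non-decreasing in $T$, and it is bounded by the uniform boundedness principle. So it converges strongly to some $P\in\cS^+$. The identities $\Phi_t\Phi_s=\Phi_{t+s}$ and $\Phi_t\Lambda_s=\Lambda_{t+s}$ hold for $\e>0$ by the flow property, and they pass to the limit. Hence \eqref{Ric} gives
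\[
P^{[T+t]}=\Phi^\theta_t(P^{[T]})+\int_0^t\Big(\Lambda^\theta_s(q)+\Phi^\theta_s\big(Q-P^{[T+t-s]}NP^{[T+t-s]}\big)\Big)\,ds .
\]
Since $\Phi^\theta_s(L)[x]=\E L[Z^\theta_{0,s}x]$, we may let $T\to\infty$ by dominated convergence. This proves (iii).

Assume (iii). The constant function $P$ solves \eqref{Ric} on each $[0,T]$, with $G=P$ and $g=0$. By Theorem~\ref{ThFeed}, the running cost on $[0,T]$ equals
\[
P[x]-\E P[X_T]+\E\int_0^T|R^{1/2}(u_t-KX_t)|^2dt .
\]
For $u=KX$ this gives $J^\theta_\infty\le P[x]$. Then \eqref{det1} gives $\E\int_0^\infty\|X_t\|^2dt\le C\|x\|^2$, which is (i). For any control of finite cost, \eqref{det1} gives $\E\|X_T\|^2\to0$, and so $J^\theta_\infty(x,u)\ge P[x]$. Thus $P$ is the value form, which proves its uniqueness, and $K$ is optimal.

Put $F=BK$ and $\Psi_t(L)[x]=\E L[X_t]$, where $X$ is the closed-loop state of either system. By \eqref{dual},
\[
\Psi_t(L)=\Phi_t(L)+\int_0^t\Psi_s\big(F^*\Phi_{t-s}(L)+\Phi_{t-s}(L)F\big)\,ds .
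\]
Proposition~\ref{PropLyap} and Gronwall's inequality give $\|\Psi^\e_t-\Psi^\theta_t\|\to0$ for each $t$. Restarting at time $s$ gives $\E L[X_{s+t}]=\E\,\Psi_t(L)[X_s]$.

For the limit system, let $a(t)=\E\|X_t\|^2$. We have $a(t)\le Ca(s)$ for $0\le t-s\le1$, and $\int_0^\infty a\le C\|x\|^2$. Hence $\sup_ta(t)\le C\|x\|^2$. Restarting, we get $a(t)\le Ca(s)$ for all $s\le t$, and therefore $t\,a(t)\le C\|x\|^2$. (This is Datko's argument~\cite{Datko}.) Choose $\tau$ such that $a(\tau)\le\frac14\|x\|^2$ for all $x$. By norm convergence, $\E\|X^\e_\tau\|^2\le\frac12\|x\|^2$ for all $x$ and all small $\e$. Iteration gives \eqref{exp}.

By \eqref{I}, the running cost of the feedback $K$ on $[0,T]$ is
\[
\Pi_0[x]+\int_0^T\Psi_s(F^*\Pi_s+\Pi_sF+K^*RK)[x]\,ds ,
\]
with $\Pi$ formed from zero terminal cost. It converges as $\e\to0$. The cost on $[T,\infty)$ is at most $Ce^{-cT}\|x\|^2$, by \eqref{det2} and \eqref{exp}. So the total cost of $K$ in \eqref{state} converges to $P[x]$. Finally, Theorem~\ref{ThRic} gives $\liminf_\e\inf_uJ^\e_\infty(x,u)\ge P^{[T]}[x]$ for every $T$, and $P^{[T]}[x]\uparrow P[x]$.
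\end{proof}

\section{Example: an explicit regulator for the stochastic heat flow}

\begin{example}
Let $U=H$, $B=R=I$ and $Q=0$, and let $q>0$ be a constant. We claim that the solution of \eqref{ARE} is
\begin{equation}\label{explicit}
P=\big(\tfrac14\Delta^2+m^2\big)^{1/2}+\tfrac12\Delta,\qquad\text{where}\quad m^2\big(\log m-\theta-\tfrac12\big)=4\pi q .
\end{equation}
The equation for $m$ has exactly one positive root, and this root exceeds $e^{\theta+1/2}$.

The symbol $a(\xi)$ of $P$ is positive and is $O(|\xi|^{-2})$ at infinity, so $P\in\cS^+$. It satisfies $a^2+|\xi|^2a=m^2$. Fix $\lambda>e^\theta$ and put $\widehat\nu=4\pi/(\log\lambda-\theta)$. If $L\in\cS$ is a Fourier multiplier with symbol $l$, then by \eqref{Lam} and \eqref{Phi} the Laplace transforms of $\Lambda^\theta_t(1)$ and $\Phi^\theta_t(L)$ are multipliers with symbols
\[
\frac{\widehat\nu}{\lambda+|\xi|^2}\qquad\text{and}\qquad\frac1{\lambda+|\xi|^2}\Big(l(\xi)+\widehat\nu\int\frac{l(\xi')}{\lambda+|\xi'|^2}\,\frac{d\xi'}{(2\pi)^2}\Big).
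\]
Both sides of \eqref{ARE} are weakly continuous in $t$, so it is enough to compare their Laplace transforms. Since $\lambda a-a^2=(\lambda+|\xi|^2)a-m^2$, the equation reduces to
\[
\frac{m^2}{\widehat\nu}=q+\int\Big(a(\xi)-\frac{m^2}{\lambda+|\xi|^2}\Big)\frac{d\xi}{(2\pi)^2}.
\]
With $s=|\xi|^2/2$, the integral equals
\[
\frac1{2\pi}\int_0^\infty\Big(\sqrt{s^2+m^2}-s-\frac{m^2}{\lambda+2s}\Big)\,ds=\frac{m^2}{4\pi}\Big(\log\frac\lambda m+\frac12\Big).
\]
The terms in $\log\lambda$ cancel, and what remains is the equation for $m$ in \eqref{explicit}.

By Theorem~\ref{ThAlg}, for every $\theta\in\R$ the feedback $u=-PX$ is optimal for the stochastic heat flow, and it stabilizes the mollified Anderson models uniformly for small $\e$. For the deterministic heat equation with running cost $q|X|^2+|u|^2$, the same formula for $P$ holds with $m=\sqrt q$, which vanishes as $q\downarrow0$. Here $m$ tends instead to $\sqrt e\,e^\theta$.
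\end{example}

\begin{thebibliography}{99}

\bibitem{AGHH} S. Albeverio, F. Gesztesy, R. H{\o}egh-Krohn and H. Holden, \emph{Solvable Models in Quantum Mechanics}, Springer, 1988.

\bibitem{BC} L. Bertini and N. Cancrini, The two-dimensional stochastic heat equation: renormalizing a multiplicative noise, \emph{J. Phys. A} 31 (1998), 615--622.

\bibitem{CD} F. Caravenna and A. Donadini, Enhanced noise sensitivity, 2D directed polymers and stochastic heat flow, arXiv:2507.10379.

\bibitem{CSZ} F. Caravenna, R. Sun and N. Zygouras, The critical 2d stochastic heat flow, \emph{Invent. Math.} 233 (2023), 325--460.

\bibitem{CSZ2} F. Caravenna, R. Sun and N. Zygouras, Singularity and regularity of the critical 2D stochastic heat flow, arXiv:2504.06128.

\bibitem{Chen} Y.-T. Chen, Martingale problem of the two-dimensional stochastic heat equation at criticality, arXiv:2504.21791.

\bibitem{CM} J. Clark and B. Mian, Continuum polymer measures corresponding to the critical 2d stochastic heat flow, arXiv:2409.01510.

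\bibitem{CT} J. Clark and L.-C. Tsai, Conditional GMC within the stochastic heat flow, arXiv:2507.16056.

\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

\bibitem{Datko} R. Datko, Extending a theorem of A. M. Liapunov to Hilbert space, \emph{J. Math. Anal. Appl.} 32 (1970), 610--616.

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{FHT} M. Fuhrman, Y. Hu and G. Tessitore, Stochastic maximum principle for optimal control of partial differential equations driven by white noise, arXiv:1409.4746.

\bibitem{GQT} Y. Gu, J. Quastel and L.-C. Tsai, Moments of the 2D SHE at criticality, \emph{Probab. Math. Phys.} 2 (2021), 179--219.

\bibitem{GT} Y. Gu and L.-C. Tsai, Stochastic heat flow is a black noise, arXiv:2506.16484.

\bibitem{GuT} G. Guatteri and G. Tessitore, On the backward stochastic Riccati equation in infinite dimensions, \emph{SIAM J. Control Optim.} 44 (2005), 159--194.

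\bibitem{HT} Y. Hu and S. Tang, Stochastic LQ and associated Riccati equation of PDEs driven by state- and control-dependent white noise, arXiv:1809.05308.

\bibitem{Ichikawa} A. Ichikawa, Dynamic programming approach to stochastic evolution equations, \emph{SIAM J. Control Optim.} 17 (1979), 152--174.

\bibitem{Lu} Q. L\"u, Well-posedness of stochastic Riccati equations and closed-loop solvability for stochastic linear quadratic optimal control problems, arXiv:1811.07338.

\bibitem{Nak} M. Nakashima, Martingale measure associated with the critical 2d stochastic heat flow, arXiv:2503.20171.

\bibitem{Sko} A. V. Skorokhod, \emph{Random Linear Operators}, Reidel, 1984.

\bibitem{SLY} J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control Optim.} 54 (2016), 2274--2308.

\bibitem{Tsai} L.-C. Tsai, Stochastic heat flow by moments, arXiv:2410.14657.

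\bibitem{Wonham} W. M. Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM J. Control} 6 (1968), 681--697.

\end{thebibliography}

\end{document}
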